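# A SHORT PROOF OF CESARO CONVERGENCE FOR A STOCHASTIC OPTIMIZATION ALGORITHM WITH ADAPTIVE STEP

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of the Mirzoakhmedov–Uryas'ev theorem on Cesaro convergence, with probability 1 and up to a bias term, of the quasigradient algorithm with adaptive step. The function is convex on a convex compactum, the quasigradients are bounded, the noise is centred given the past, and the step reduction parameter exceeds a threshold proportional to the bias. A single inequality shows that the reciprocal of the step grows at least linearly. Summation by parts then completes the proof.

The subject of this paper is the main result of /1/, Theorem 3, on the projected quasigradient method with a step governed by the scalar product of the new quasigradient and the last displacement. The proof in /1/ uses a strong law for martingales with random normalization twice, together with an auxiliary lemma on series. It estimates the logarithm of the step in three parts, and needs a separate argument to handle the dependence of the step on the current noise.

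Here the reciprocal of the step is estimated instead. The only probabilistic fact then needed is the law of large numbers for bounded orthogonal terms, which is proved below in a few lines. The condition $\delta>0$, $\delta\geqslant 2\bar b c_2$ of /1/ is also relaxed to $\delta>\bar b c_2$ (the notation is defined in Sections 2 and 3). The proof of the main theorem occupies Sections 2 and 3. Section 4, which that proof does not use, recovers the general convergence test of /1/.

Several ingredients are borrowed. The estimate in Section 2 is the standard one of /1, 2/, and the idea of offsetting changes in the step by changes in the function is from /1/. Summation by parts is a familiar way of treating noise in stochastic approximation /5, 6/. The closest subsequent work known to me is /3, 4/. As I recall, those papers obtain steps of order $1/s$ for related rules when the function is smooth. I have not been able to consult their full texts, and claim no priority for this order of decrease. The contribution here is inequality (3.3) and the short proof based on it.

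**1. Informal justification of the method of proof.** Suppose for the moment that there is neither noise nor bias. By convexity, the step rule (3.1) below implies that $u_s=e^{-af(x^s)}/\rho_s$ satisfies

$$u_{s+1}\geqslant u_s e^{a\delta\rho_s}\geqslant u_s+a\delta e^{-af(x^s)}.$$

The step has cancelled from the increment, so $u_s$ grows at least linearly and $\rho_s=O(1/s)$.

Noise enters the rule through a scalar product with a displacement of length $O(\rho_s)$. The same cancellation therefore turns it into a bounded centred term, and the sum of $s$ such terms is $o(s)$.

**2. Sufficient conditions for Cesaro convergence.** Let $f$ be convex, possibly unsmooth, on a convex compactum $X\subset R^n$, and let $x^*$ be a minimum point of $f$ on $X$. With $\Pi_X$ denoting projection onto $X$, put

$$x^{s+1}=\Pi_X(x^s-\rho_s\xi^s),\qquad x^0\in X,\quad \rho_s>0,\quad s=0,1,\ldots. \tag{2.1}$$

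The past of the process is described by increasing $\sigma$-algebras $D^s$ such that $x^s$ is $D^s$-measurable and $\xi^s,\rho_s$ are $D^{s+1}$-measurable. For the adaptive rule with a given $\rho_0$, one can take the $\sigma$-algebra generated by $x^0,\ldots,x^s,\xi^0,\ldots,\xi^{s-1}$. Writing $\mathrm M$ for expectation, assume that

$$\xi^s=g^s+b^s+\eta^s,\qquad \mathrm M(\eta^s|D^s)=0. \tag{2.2}$$

Here $g^s$ and the bias $b^s$ are $D^s$-measurable, and $g^s$ is a generalized gradient: $f(y)\geqslant f(x^s)+(g^s,y-x^s)$ for all $y\in X$. Assume also that, almost surely (a.s.),

$$\max_{x,y\in X}\|x-y\|\leqslant c_1,\qquad \|b^s\|+\|g^s\|+\|\xi^s\|\leqslant c_2,\qquad \limsup_{s\to\infty}\|b^s\|\leqslant\bar b. \tag{2.3}$$

In particular, $\|\eta^s\|\leqslant c_2$ and $0\leqslant f(x^s)-f(x^*)\leqslant (g^s,x^s-x^*)\leqslant c_1c_2$.

*Note.* In /1/ the conditional expectation is printed with only $x^0,\ldots,x^s$ as the condition. The proofs there (Theorem 1, case 2, and Lemma 3) nevertheless take the noise sums to be martingales with respect to $\sigma$-algebras that also contain the earlier quasigradients. Condition (2.2) states this intended hypothesis explicitly, and nothing is asserted here under conditioning on the points alone.

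Put

$$S_s=\sum_{l=0}^s\rho_l,\qquad \bar x^s=S_s^{-1}\sum_{l=0}^s\rho_lx^l,\qquad d_s=(\eta^s,x^*-x^s).$$

**Theorem 1.** Suppose that (2.1)–(2.3) hold and that a.s.

$$\rho_s\to0,\qquad S_s\to\infty,\qquad \limsup_{s\to\infty}S_s^{-1}\sum_{l=0}^s\rho_ld_l\leqslant0. \tag{2.4}$$

Then

$$\limsup_{s\to\infty}f(\bar x^s)-f(x^*)\leqslant\bar bc_1\quad\text{a.s.} \tag{2.5}$$

*Proof.* Projection does not increase distances, so

$$\|x^{l+1}-x^*\|^2\leqslant\|x^l-x^*\|^2-2\rho_l(\xi^l,x^l-x^*)+c_2^2\rho_l^2.$$

By (2.2), $(\xi^l,x^l-x^*)\geqslant f(x^l)-f(x^*)-c_1\|b^l\|-d_l$. Summing over $l$ and applying Jensen's inequality gives

$$f(\bar x^s)-f(x^*)\leqslant\frac{c_1^2}{2S_s}+\frac1{S_s}\sum_{l=0}^s\rho_l\Big(c_1\|b^l\|+\frac{c_2^2\rho_l}{2}\Big)+\frac1{S_s}\sum_{l=0}^s\rho_ld_l.$$

Since $S_s\to\infty$, the upper limit of a weighted mean is at most the upper limit of the sequence averaged. The three terms on the right thus have upper limits at most $0$, $\bar bc_1$ and $0$, which gives (2.5). ∎

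**3. Convergence of the algorithm with adaptive step adjustment.** The rule of /1/ is

$$\rho_{s+1}=\rho_s\exp\{a[(\xi^{s+1},x^s-x^{s+1})-\delta\rho_s]\},\qquad \rho_0>0,\quad a>0,\quad \delta>0. \tag{3.1}$$

**Theorem 2.** Suppose that (2.1)–(2.3) hold, the steps are given by (3.1), and $\delta>\bar bc_2$. Then (2.5) holds.

This contains Theorem 3 of /1/, since $\delta>0$ and $\delta\geqslant2\bar bc_2$ imply $\delta>\bar bc_2$.

*Proof.* We verify (2.4), starting from the classical law of large numbers with Rajchman's proof (see /7/, Section 5.1).

**Lemma 1.** If the vectors $h^l$ are $D^l$-measurable and bounded by a common constant, then

$$N_s=\sum_{l=0}^s(\eta^l,h^l)=o(s)\quad\text{a.s.}$$

*Proof.* The summands are bounded by a constant $C$ and, by (2.2), are pairwise orthogonal. Hence $\mathrm MN_s^2\leqslant C^2(s+1)$. The series $\sum_{k\geqslant1}(N_{k^2}/k^2)^2$ therefore has finite expectation, so $N_{k^2}/k^2\to0$ a.s. For $k^2\leqslant s<(k+1)^2$ we have $|N_s-N_{k^2}|\leqslant2Ck$, and the lemma follows. ∎

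**Lemma 2.** Under the hypotheses of Theorem 2, $\rho_s=O(1/s)$ a.s.

*Proof.* Put

$$v^s=\frac{x^s-x^{s+1}}{\rho_s},\qquad w_s=e^{a[f(x^*)-f(x^s)]}.$$

Then $\|v^s\|\leqslant\|\xi^s\|\leqslant c_2$ and $e^{-ac_1c_2}\leqslant w_s\leqslant1$. Both $v^s$ and $w_s$ are $D^{s+1}$-measurable. (This does not require continuity of $f$, because $f(x^s)=\inf_{y\in X}[f(y)+c_2\|x^s-y\|]$ is a Lipschitz function of $x^s$.)

Rule (3.1) and the generalized gradient inequality at $x^{s+1}$ give, respectively,

$$\frac{\rho_s}{\rho_{s+1}}=\exp\{a\rho_s[\delta-(\xi^{s+1},v^s)]\},\qquad \frac{w_{s+1}}{w_s}\geqslant\exp\{a\rho_s(g^{s+1},v^s)\}. \tag{3.2}$$

Multiplying these relations and using $e^t\geqslant1+t$, we obtain

$$\begin{aligned}\frac{w_{s+1}}{\rho_{s+1}}&\geqslant\frac{w_s}{\rho_s}\exp\{a\rho_s[\delta-(b^{s+1}+\eta^{s+1},v^s)]\}\\ &\geqslant\frac{w_s}{\rho_s}+aw_s(\delta-c_2\|b^{s+1}\|)-a(\eta^{s+1},w_sv^s).\end{aligned} \tag{3.3}$$

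Sum this inequality over the first $s$ indices. By Lemma 1 with $h^0=0$ and $h^{l+1}=w_lv^l$, the terms containing $\eta$ contribute $o(s)$. Consequently,

$$\liminf_{s\to\infty}\frac1{s\rho_s}\geqslant\liminf_{s\to\infty}\frac{w_s}{s\rho_s}\geqslant ae^{-ac_1c_2}(\delta-\bar bc_2)>0\quad\text{a.s.}\qquad ∎$$

The rest of the proof is deterministic. Fix an outcome for which $\rho_s=O(1/s)$ and $N_s=d_0+\ldots+d_s=o(s)$. Almost every outcome has these properties, by Lemma 2 and by Lemma 1 with $h^l=x^*-x^l$. The first relation in (3.2) shows that

$$|\ln\rho_{s+1}-\ln\rho_s|\leqslant K\rho_s,\qquad K=a(\delta+c_2^2).$$

Since $\ln\rho_s\to-\infty$, this forces $S_s\to\infty$. It also gives $\rho_s-\rho_{s+1}=O(\rho_s^2)=O(\rho_s/s)$. Summation by parts now yields

$$\sum_{l=0}^s\rho_ld_l=\rho_sN_s+\sum_{l=0}^{s-1}(\rho_l-\rho_{l+1})N_l=o(1)+\sum_{l=0}^{s-1}o(\rho_l)=o(S_s).$$

All three conditions (2.4) hold, and Theorem 2 follows from Theorem 1. ∎

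**Corollary.** If, in addition, $f$ is continuous, $x^*$ is its only minimum point, and $\bar b=0$, then $\bar x^s\to x^*$ a.s.

Indeed, $X$ is compact and, by (2.5), every limit point of $\bar x^s$ is a minimum point.

**4. Convergence with other step rules.** For completeness, we also deduce Theorem 1 of /1/, in which the steps need not be of order $1/s$. Its two cases can be treated together by the exponential estimate of /8/.

**Theorem 3.** Suppose that (2.1)–(2.3) hold and that $\rho_s\to0$, $S_s\to\infty$ a.s. If either 1) each $\rho_s$ is $D^s$-measurable, or 2) $\rho_s/\rho_{s-1}\to1$ a.s., then (2.5) holds.

*Proof.* In case 1) put $\sigma_s=\rho_s$. In case 2) put $\sigma_0=0$ and $\sigma_s=\rho_{s-1}$ for $s\geqslant1$. In both cases $\sigma_s$ is $D^s$-measurable and $\sigma_s/\rho_s\to1$ a.s.

We have $|d_s|\leqslant c=c_1c_2$ and $\mathrm M(d_s|D^s)=0$. Bounding the function $t\mapsto e^{\sigma_st}$ on $[-c,c]$ by its chord gives

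$$\mathrm M(e^{\sigma_sd_s}|D^s)\leqslant\cosh(c\sigma_s)\leqslant e^{c^2\sigma_s^2/2}.$$

Thus $\exp\sum_{l=0}^s(\sigma_ld_l-c^2\sigma_l^2/2)$ is a non-negative supermartingale with respect to $D^{s+1}$. By Doob's theorem, a non-negative supermartingale converges a.s. to a finite limit. The exponent is therefore bounded above by an a.s. finite random quantity $Z$, and

$$\sum_{l=0}^s\rho_ld_l\leqslant Z+\sum_{l=0}^s\Big(\frac{c^2\sigma_l^2}{2}+c|\rho_l-\sigma_l|\Big)=Z+\sum_{l=0}^so(\rho_l)=o(S_s)\quad\text{a.s.}$$

Hence (2.4) holds and Theorem 1 applies. ∎
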